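# An Optimal Best-of-Both-Worlds Algorithm for Bandits with Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for $K$-armed bandits with arbitrarily delayed feedback that needs no knowledge of the horizon $T$, the delays, or the loss regime. Its adversarial regret is $\mathcal O\big(\sqrt{KT}+\min_S(|S|+\sqrt{D_{\bar S}\log K})\big)$, where $D_{\bar S}$ is the total delay outside a set $S$ of rounds. This is the optimal rate for the adversarial regime alone. For stochastic losses with a unique best arm, its regret is $\mathcal O\big(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\sigma_{\rm eff}\bar\Delta\big)$. Here $\Delta_i$ are the gaps, $\bar\Delta$ is their average, and $\sigma_{\rm eff}$ is at most the maximal number $\sigma_{\max}$ of outstanding observations.

The result removes the oracle assumption and all excess delay terms from the main theorem of Masoudian, Zimmert and Seldin (2022). It also improves on the bounds of Schlisselberg, Lancewicki, Auer and Mansour (2025). We remove their $\sqrt{\log T}$ factor in the adversarial regime and their need to know $T$. In the stochastic regime we replace $\sigma_{\max}$ by $\sigma_{\rm eff}$, which can stay bounded while $\sigma_{\max}$ grows polynomially.

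## 1 Introduction

A bandit learner often has to act before the outcomes of its earlier actions are known. It may also be unsure whether its losses are stochastic or adversarial. Without delays, the second difficulty costs only a constant factor. Following Bubeck and Slivkins (2012) and Auer and Chiang (2016), Zimmert and Seldin (2021) obtained $\mathcal O(\sqrt{KT})$ adversarial regret together with $\mathcal O(H)$ stochastic regret, where
$$H=\sum_{i\neq i^*}\frac{\log T}{\Delta_i}.$$
We show that not knowing the regime costs only a constant factor under arbitrary delays as well.

Each regime has been studied separately with delays. For stochastic losses, Joulani et al. (2013) showed that delays add a term proportional to $\sigma_{\max}$. For adversarial losses, after the work of Cesa-Bianchi et al. (2016) and Thune et al. (2019), Zimmert and Seldin (2020) achieved $\mathcal O(\sqrt{KT}+\Gamma)$, where
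$$\Gamma=\min_{S\subseteq[T]}\Big(|S|+\sqrt{D_{\bar S}\log K}\Big).$$
Masoudian et al. (2022) proved a matching lower bound for non-increasing delay sequences.

Masoudian et al. (2022) also gave the first guarantee for both regimes at once, assuming knowledge of the maximal delay $d_{\max}$. They asked whether this assumption, the term $\sigma_{\max}/\Delta_i$, and the factors of $K$ multiplying the delay can be removed. Masoudian et al. (2024) removed the assumption, at the price of additive terms $K\sigma_{\max}$ and $S^*=\mathcal O(K^{1/3}\Gamma)$. Schlisselberg et al. (2025) removed the excess delay terms, but they lose a factor $\sqrt{\log T}$ and need the horizon. The table lists these bounds up to constants, with $D$ the total delay.

| | Adversarial regret | Stochastic regret | Needs |
|---|---|---|---|
| Masoudian et al. (2022) | $\sqrt{KT}+\sqrt{D\log K}+d_{\max}K^{1/3}\log K$ | $H+\sum_{i\ne i^*}\frac{\sigma_{\max}}{\Delta_i\log K}+d_{\max}K^{1/3}\log K$ | $d_{\max}$ |
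| Masoudian et al. (2024) | $\sqrt{KT}+\Gamma+K\sigma_{\max}+S^*$ | $H+\sum_{i\ne i^*}\frac{\sigma_{\max}}{\Delta_i\log K}+K\sigma_{\max}+S^*$ | nothing |
| Schlisselberg et al. (2025) | $\sqrt{KT\log T}+\Gamma$ | $H+\sigma_{\max}\bar\Delta$ | $T$ |
| This paper | $\sqrt{KT}+\Gamma$ | $H+\sigma_{\rm eff}\bar\Delta$ | nothing |

Like Bubeck and Slivkins, Auer and Chiang, and Schlisselberg et al., we run a stochastic algorithm and keep an adversarial one in reserve. In their algorithms the switch is permanent. False alarms must therefore be rare, which puts a logarithm into the switching threshold.

We instead set the threshold at the minimax rate, allow false alarms, and make each switch temporary. The adversarial algorithm is called only when the estimated regret exceeds a constant multiple of what the call can cost. Its total cost is thus bounded in terms of the largest estimated regret. Related accounting appears, with full information, in de Rooij et al. (2014) and Banerjee et al. (2024).

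The remaining task is to design a stochastic algorithm whose *estimated* regret stays small despite delays. Several of its ingredients are borrowed:

- Lower confidence bounds on the gaps come from Seldin and Lugosi (2017).
- Epochs with sampling rates inversely proportional to squared gap estimates come from Gupta et al. (2019).
- Raising the rate of an arm that looks unexpectedly good comes from Auer and Chiang (2016).
- Keeping separate statistics for each rate resembles the probability banks of Schlisselberg et al. (2025).

Our key lemma controls the observations that were sampled at a low rate and arrive after that rate has been abandoned.

As in Masoudian et al. (2022, 2024), our stochastic bound assumes a unique best arm. Schlisselberg et al. state theirs without this assumption. We make the following contributions.

1. We obtain $\mathcal O(\sqrt{KT}+\Gamma)$ adversarial regret and $\mathcal O(H+\sigma_{\max}\bar\Delta)$ stochastic regret simultaneously, with no prior knowledge. This settles the questions of Masoudian et al. (2022) with no loss in either rate.
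2. For fixed delays, both bounds match the known lower bounds up to universal constants.
3. We show that outstanding observations enter the stochastic bound only at times $t$ when there are at least $t/\log^3t$ of them. Qiao and Wu (2026) found a related dependence on relative rather than absolute delay, for batched feedback in the purely stochastic setting.

## 2 Problem Setting

There are $K\ge2$ arms and $T\ge 2$ rounds. In round $t$ the learner plays $I_t\in[K]$ and incurs the loss $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. The *report* $(t,\ell_{t,I_t})$ arrives at the end of round $t+d_t$. The delays $d_t\ge0$ are arbitrary integers fixed before the game. The pseudo-regret is
$$\overline{Reg}_T=\max_{i\in[K]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\Big].$$
In the adversarial regime the loss vectors are fixed before the game. In the stochastic regime they are i.i.d. with mean vector $\mu$, which has a unique minimizer $i^*$.

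**Additional Notation:** We write $\Delta_i=\mu_i-\mu_{i^*}$, $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$, $\bar\Delta=\frac1K\sum_i\Delta_i$, and $D_{\bar S}=\sum_{t\in[T]\setminus S}d_t$. The number of outstanding observations at round $t$ is $\sigma_t=|\{s<t:s+d_s\ge t\}|$. We set $\sigma_t^*=\max_{s\le t}\sigma_s$, $\sigma_{\max}=\sigma_T^*$, and
$$\sigma_{\rm eff}=\max\{\sigma_t:\ t\le T,\ \sigma_t\log^3t\ge t\}\le\sigma_{\max},$$
with $\max\emptyset=0$. When $I_t$ is drawn from a distribution $x_t$, we put $\hat\ell_{t,i}=\ell_{t,i}\mathbb 1(I_t=i)/x_{t,i}$. Reports are processed one at a time, in lexicographic order of $(s+d_s,s)$. Constants in $\mathcal O(\cdot)$ are universal.

## 3 Algorithm

Each round is played by one of two procedures, and each procedure uses the losses from its own rounds only. The *fallback* is the algorithm of Zimmert and Seldin (2020) with their advanced tuning. The *explorer* is defined below.

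**Switching.** Define the budget and the explorer's estimated regret by
$$B_t=\sqrt{Kt}+\min_{S\subseteq[t]}\bigg(|S|+\sqrt{\log K\sum_{s\in[t]\setminus S}\min(d_s,t-s)}\bigg),\qquad Q_t=\max_{i\in[K]}\sum_{\substack{s\text{ explorer round}\\ s+d_s<t}}(\ell_{s,I_s}-\hat\ell_{s,i}).$$
Both are known at the start of round $t$. The budget is non-decreasing and depends only on the delays. *Stage* $p$ is the interval of rounds with $2^p\le B_t<2^{p+1}$.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. If $Q_t>34B_t$ and no fallback has been started in the current stage, start a fresh copy of the fallback.
> 2. If a fallback has been started in the current stage, let it play round $t$. Otherwise let the explorer play, resuming where it stopped.
> 3. Pass each arriving report to the procedure that played the corresponding round.

**Epochs of the explorer.** Let $A=2^{24}$, $n_k=2^k$, and $\bar\epsilon_k=\sqrt{AKk/n_k}$. Let $k_0$ be the first $k\ge1$ with $\bar\epsilon_k\le1$. The explorer divides its own rounds into epochs $k=k_0,k_0+1,\dots$ of $n_k$ rounds each. Let $t_k$ be the first round of epoch $k$.

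At time $t_k$, let $N_{k,i}$ be the number of reports the explorer has received for arm $i$. Let $\hat\mu_{k,i}$ be their mean, and put $\rho_{k,i}=\sqrt{2k/N_{k,i}}$. If $N_{k,i}=0$, take $\hat\mu_{k,i}=0$ and $\rho_{k,i}=\infty$. There are two kinds of epoch.

- Epoch $k$ is *uniform* if $k=k_0$ or fewer than $n_{k-1}/2$ reports from epoch $k-1$ have arrived. The explorer plays uniformly at random and sets $g_{k,i}=0$ and $\epsilon_k=\bar\epsilon_k$.
- Otherwise epoch $k$ is *regular*. The *leader* $a_k$ is the first arm attaining $U_k=\min_i(\hat\mu_{k,i}+\rho_{k,i})$, and
$$g_{k,i}=(\hat\mu_{k,i}-\rho_{k,i}-U_k)^+,\qquad \epsilon_k=\min\Big\{\epsilon\ge\frac{\epsilon_{k-1}}4:\ \sum_i\frac{Ak}{(g_{k,i}+\epsilon)^2}\le n_k\Big\}.\tag{1}$$

In both cases define the gap estimate, the full sampling rate, and the sample target by
$$h_{k,i}=g_{k,i}+\epsilon_k,\qquad w_{k,i}=\frac{Ak}{2n_kh_{k,i}^2},\qquad M_{k,i}=\frac{n_kw_{k,i}}4=\frac{Ak}{8h_{k,i}^2}.$$
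By induction, $0<\epsilon_k\le\bar\epsilon_k\le1$. Also $g_{k,i}\le1$, $h_{k,i}\le2$, and $\sum_iw_{k,i}\le\frac12$. Arm $i$ is *undersampled* in epoch $k$ if $N_{k,i}<M_{k,i}$.

**Sampling in a regular epoch.** Let $J=\lceil\log_4k\rceil$, so that $k\le4^J<4k$. Each arm $i\ne a_k$ has levels $0,\dots,J$, all *open* when the epoch starts. In round $t$ the arm is played with probability
$$x_{t,i}=4^{j-J}w_{k,i},$$
where $j$ is its smallest open level below $J$ that satisfies $\sigma_t<16^{j-J}n_k$. If there is no such level, or if the arm is undersampled, then $j=J$. The leader receives the remaining probability, which is at least $\frac12$.

When the report of a round $s$ of this epoch is processed, each arm $i\ne a_k$ receives the *score*
$$X_{s,i}=\hat\ell_{s,a_k}-\hat\ell_{s,i}+\tfrac12g_{k,i}-\epsilon_k.$$
The score is added to a running sum for the level that arm $i$ used in round $s$. A level $j<J$ *closes* permanently as soon as its sum exceeds $2^{-j}n_kh_{k,i}/256$. Each epoch has its own sums, starting from zero.

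## 4 Best-of-both-worlds Regret Bounds for Algorithm 1

We state the bounds for arbitrary delays and then specialize them to fixed delays.

**Theorem 1.** *For all delays and losses, Algorithm 1 satisfies*
$$\overline{Reg}_T\le133\Big(\sqrt{KT}+\min_{S\subseteq[T]}\big(|S|+\sqrt{D_{\bar S}\log K}\big)\Big).$$
*In the stochastic regime with a unique best arm, it also satisfies*
$$\overline{Reg}_T=\mathcal O\bigg(\sum_{i\ne i^*}\Big(\frac{\log T}{\Delta_i}+\frac{\sigma_{\rm eff}\Delta_i}K\Big)\bigg).$$

**Corollary 2.** *If all delays equal $d$, the regret is always $\mathcal O(\sqrt{KT}+\sqrt{dT\log K})$. In the stochastic regime it is also $\mathcal O(H+d\bar\Delta)$.*

The first bound of the corollary matches the adversarial lower bound whenever it is below the trivial bound $T$ (Cesa-Bianchi et al., 2016; see also Zimmert and Seldin, 2020). Both terms of the second bound are necessary. The term $H$ is the asymptotic lower bound for Bernoulli arms with means bounded away from $0$ and $1$ (Lai and Robbins, 1985). For $d\le T$ the first $d$ rounds are played without feedback, so they cost at least $d\bar\Delta$ under some relabelling of the arms (cf. Masoudian et al., 2024).

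For variable delays, $\sigma_{\rm eff}$ can be far smaller than $\sigma_{\max}$. Take $d_t=\lfloor t^\alpha\rfloor$ with $0<\alpha<1$. Then $\sigma_{\max}$ is of order $T^\alpha$, so the earlier stochastic bounds in the table are polynomial in $T$. Since $\sigma_t\le t^\alpha$, the quantity $\sigma_{\rm eff}$ is bounded in terms of $\alpha$ alone, and our bound is logarithmic.

## 5 Proof of Theorem 1

The lemmas of this section are proved in the appendices. Apart from standard concentration inequalities, we use one external result.

**Fact** (Zimmert and Seldin, 2020, Theorem 2). *In an $n$-round game with oblivious losses and delays, the fallback, which knows neither $n$ nor the delays, has expected regret at most*
$$4\sqrt{Kn}+10\max\Big\{\min_{S\subseteq[n]}\big(|S|+\sqrt{D_{\bar S}\log K}\big),\ 2\log K\Big\}.$$

**Lemma 3.** *We have $\sigma_t^*\le2B_t$ for all $t$. Given the history at its start, a fallback run in stage $p$ has expected regret at most $24\cdot2^{p+1}$ against any fixed arm, up to time $T$.*

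### 5.1 Stochastic Bound

We first show that the explorer's gap estimates and scores behave well. We then bound $Q_t$, which also bounds the cost of the fallback. Finally, we sum over epochs.

Write $\Psi=H+\sigma_{\rm eff}\bar\Delta$, $k_T=\lceil\log_2T\rceil$, and $b_k=n_k\bar\epsilon_k=\sqrt{AKkn_k}$. For $k\ge k_0$ we have $b_k\le n_k$, $b_{k+1}\le 2b_k$, and $\sum_{j\le k}b_j\le4b_k$.

Minimality of $k_0$ gives $\bar\epsilon_{k_0}>1/\sqrt2$. Hence $n_{k_0}\le2b_{k_0}$ and $n_{k_0}=\mathcal O(K\log K)$. Since $H\ge(K-1)\log T$, it follows that $\min(T,n_{k_0})=\mathcal O(H)$. We may therefore assume that $T>n_{k_0}$, and then $n_{k_0}=\mathcal O(H)$.

For the analysis, replace $d_t$ by $\min(d_t,T-t)$ and continue the game beyond $T$ with zero delays. This changes no play up to time $T$, and it gives $\sigma_t=0$ for $t>T$. Every epoch is eventually completed, because $Q_t$ is at most the number of explorer rounds so far and $B_t\to\infty$. Note that $t_{k_T+1}>T$.

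**The order of reports.** Generate the explorer's draw in round $t$ from an independent uniform variable $\xi_t$. List all rounds $s_1,s_2,\dots$ in the deterministic order in which their reports are processed. Let $\mathcal G_m$ be generated by $(\xi_{s_l},\ell_{s_l})_{l\le m}$.

The rounds that report before round $t$ form an initial segment of this list, and that segment excludes $t$. The switching rule and the explorer depend only on the delays and on the explorer rounds in that segment. By induction, $\mathcal G_{m-1}$ therefore determines whether $s_m$ is an explorer round and, if so, its epoch, levels, and distribution. Given $\mathcal G_{m-1}$, such a round has $I_{s_m}\sim x_{s_m}$ and an independent, fresh loss vector.

All martingales below refer to this filtration, and $\mathbb E_s$ denotes conditional expectation just before report $s$. Conditioning on the start of epoch $k$ means conditioning at the stopping time that counts the reports received before $t_k$.

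**Accuracy of the estimates.** Call a regular epoch *accurate* if
$$\tfrac12(\Delta_i-\epsilon_k)\le g_{k,i}\le\Delta_i\ \text{ for all }i,\qquad\Delta_{a_k}\le\tfrac12\epsilon_k.\tag{2}$$
Accuracy is determined at the start of the epoch. It implies $\frac12(\Delta_i+\epsilon_k)\le h_{k,i}\le\Delta_i+\epsilon_k$.

Let $\mathcal N_k$ be the event that every undersampled arm $i$ of epoch $k$ accounts for at least $M_{k,i}$ of the first $n_k/2$ reports from that epoch.

**Lemma 4.** *The probability that $\mathcal N_k$ fails is $\mathcal O(n_k^{-2})$. So is the probability that epoch $k$ is regular but not accurate.*

The next lemma shows that high levels are rarely needed, while the total score stays small with high probability.

**Lemma 5 (The Key Lemma).** *Condition on the start of an accurate epoch $k$, and let $i\ne a_k$.*

*(a) Level $j<J$ of arm $i$ ever closes with probability at most $\exp(-2^{j+11})$.*

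*(b) With probability at least $1-e^{-10k}$, every partial sum of the epoch's scores $X_{s,i}$, taken in report order, is at most $n_kh_{k,i}/64$.*

Call a regular epoch *good* if it is accurate, $\mathcal N_k$ holds, and the bound in (b) holds for all $i\ne a_k$. Call the other regular epochs *bad*. Since $K\le n_k$,
$$\mathbb P(\text{epoch }k\text{ is bad})=\mathcal O(n_k^{-2}).\tag{3}$$

Let $R_k=\sum_{t\text{ in epoch }k}\langle x_t,\Delta\rangle$. In an accurate epoch,
$$n_kw_{k,i}\Delta_i\le\frac{Ak}{h_{k,i}}\le\frac{2Ak}{\Delta_i}\quad(i\ne i^*),\qquad R_k\le\frac{n_k\epsilon_k}2+\sum_i\frac{Ak}{h_{k,i}}\le2b_k.\tag{4}$$
The last step uses the Cauchy–Schwarz inequality and the constraint in (1).

**The estimated regret.** For a round $s$ of a regular epoch with leader $a$, let $W_s=\ell_{s,I_s}-\hat\ell_{s,a}\in[-1,1]$. Let $V_k\ge0$ be the maximum of the martingale $\sum_s(W_s-\mathbb E_sW_s)$, where $s$ ranges over the regular epochs up to $k$. Define
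$$v_k=n_k\epsilon_k\,\mathbb 1\Big(\epsilon_k\ge\frac{\Delta_{\min}}{128}\Big),\qquad Z_k=V_k+2n_{k_0}+\sum_{j\le k\text{ good}}(R_j+2v_j)+4\sum_{j\le k\text{ bad}}n_j.$$

**Lemma 6.** *For all $t\le t_{k+1}$ we have $Q_t\le16\sigma_t^*+Z_k$.*

Suppose a fallback starts at a time $\tau\le t_{k+1}$ in stage $p$. Lemmas 3 and 6 give $34B_\tau<32B_\tau+Z_k$, so
$$2^{p+1}<Z_k.\tag{5}$$
By Lemma 3, the fallback runs up to time $T$ therefore cost at most
$$\sum_p24\cdot2^{p+1}\,\mathbb P(2^{p+1}<Z_{k_T})\le48\,\mathbb E[Z_{k_T}].$$
The explorer's rounds cost at most $\mathbb E\sum_{k\le k_T}R_k$. Consequently,
$$\overline{Reg}_T\le49\,\mathbb E[Z_{k_T}]+\mathbb E\sum_{k\le k_T\text{ uniform}}n_k\bar\Delta.\tag{6}$$

**Summing over epochs.** Inequality (5) also limits how far the explorer's own clock can lag behind real time. This lets us pass from $\sigma_{\max}$ to $\sigma_{\rm eff}$.

**Lemma 7.** *There is a universal constant $C$ such that, with probability $1-\mathcal O(1/n_k)$,*
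$$\sigma^*_{t_{k+1}}\le\sigma_{\rm eff}+Cn_k/k^2.\tag{7}$$

**Lemma 8.** *With all sums restricted to $k\le k_T$, each of the following is $\mathcal O(\Psi)$:*
$$\text{(a) }\ \mathbb E\sum_{k\text{ uniform}}(b_k+n_k\bar\Delta),\qquad\text{(b) }\ \mathbb E\sum_kv_k,\qquad\text{(c) }\ \mathbb E\sum_{k\text{ good}}R_k,\qquad\text{(d) }\ \mathbb E[V_{k_T}].$$

By (3), the bad epochs contribute $\mathcal O(1)$ to $\mathbb E[Z_{k_T}]$. Substituting Lemma 8 and $n_{k_0}=\mathcal O(H)$ into (6) gives $\overline{Reg}_T=\mathcal O(\Psi)$.

### 5.2 Adversarial Bound

Fix an arm $i$, and let $\tau$ be the last explorer round up to $T$. The switching rule gives $Q_\tau\le34B_\tau$. At most $\sigma_\tau+1$ explorer rounds are missing from $Q_\tau$, and each term $\ell_{s,I_s}-\hat\ell_{s,i}$ is at most $1$. On every sample path, therefore,
$$\sum_{s\le T\text{ explorer round}}(\ell_{s,I_s}-\hat\ell_{s,i})\le34B_T+\sigma_{\max}+1\le37B_T.$$
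Whether $s$ is an explorer round is decided before $I_s$ is drawn, and $x_{s,i}>0$. Hence the expectation of the left side equals the regret against $i$ in the explorer's rounds.

By Lemma 3, the fallback runs add at most $\sum_{p:\,2^p\le B_T}24\cdot2^{p+1}\le96B_T$. The total is at most $133B_T\le133(\sqrt{KT}+\Gamma)$. ∎

## 6 Discussion

We have shown that one algorithm attains the optimal adversarial and stochastic rates for bandits with delayed feedback, without knowing the horizon or the delays. The analysis needs no control of the drift of the playing distribution. It rests on bounding the explorer's estimated regret and charging the fallback to it.

The constants in the stochastic bound are very large, especially the additive one arising from Lemma 7, and we have not optimized them. For the bound with $\sigma_{\max}$ in place of $\sigma_{\rm eff}$, that lemma holds trivially with $C=0$.

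Three questions remain open. The first is to remove the uniqueness assumption, which our proof uses in an essential way. The second is to obtain guarantees for corrupted stochastic losses. The third is whether the threshold $t/\log^3t$ can be raised to a constant fraction of $t$, as the batched results of Qiao and Wu (2026) suggest.

## A Proofs of the Lemmas for Algorithm 1

### A.1 Proof of Lemma 3

For the $\sigma_t$ rounds outstanding at time $t$, the values $\min(d_s,t-s)=t-s$ are distinct positive integers. If $m$ of these rounds lie outside $S$, the expression minimized in $B_t$ is at least
$$\sigma_t-m+m\sqrt{(\log2)/2}\ge\sigma_t/2.$$
Since $B_t$ is non-decreasing, $\sigma_t^*\le2B_t$.

A run started at time $\tau$ in stage $p$ lasts until the deterministic time $u$ at which the stage or the game ends. Its plays do not change if each $d_s$ is replaced by $\min(d_s,u-s)$. The Fact and $\log K\le\sqrt K$ bound its regret by $24B_u\le24\cdot2^{p+1}$. In the stochastic regime, apply the Fact conditionally on $\ell_\tau,\dots,\ell_u$, which are independent of the earlier history. ∎

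### A.2 Proof of Lemma 4

An undersampled arm has probability at least $w_{k,i}$ in every round of the epoch. This includes the leader and the arms of a uniform epoch. Its count among the first $n_k/2$ reports thus dominates a binomial variable with mean $2M_{k,i}$. By Chernoff's bound, the count is below $M_{k,i}$ with probability at most $e^{-M_{k,i}/4}\le e^{-Ak/128}$. A union bound over $K\le n_k$ arms proves the first claim.

Let $\mathcal C_k$ be the event that $|\hat\mu_{k,i}-\mu_i|\le\rho_{k,i}$ for all $i$. The successive reported losses of arm $i$, minus $\mu_i$, are martingale differences with range at most $1$. The Azuma–Hoeffding inequality, with a union bound over arms and sample sizes below $n_k$, gives
$$\mathbb P(\mathcal C_k^c)\le2n_k^2e^{-4k}\le2n_k^{-2}.$$
On $\mathcal C_k$, a regular epoch has $\mu_{i^*}\le\mu_{a_k}\le U_k\le\mu_{i^*}+2\rho_{k,i^*}$. Hence
$$\Delta_i-2\rho_{k,i}-2\rho_{k,i^*}\le g_{k,i}\le\Delta_i,\qquad\Delta_{a_k}\le2\rho_{k,i^*}.\tag{8}$$

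It now suffices to show that a regular epoch $k$ is accurate on $\mathcal C_{k-1}\cap\mathcal N_{k-1}\cap\mathcal C_k$. On this event $g_{k-1,i}\le\Delta_i$, whether epoch $k-1$ is uniform or regular. So $h_{k-1,i}\le\Delta_i+4\epsilon_k$.

The first $n_{k-1}/2$ reports of epoch $k-1$ have arrived by time $t_k$. Thus $N_{k,i}\ge M_{k-1,i}$ for every arm, undersampled or not, and
$$\rho_{k,i}\le\sqrt{32/A}\;h_{k-1,i}\le(\Delta_i+4\epsilon_k)/32.$$
Substituting into (8) gives $g_{k,i}\ge\frac{15}{16}\Delta_i-\frac12\epsilon_k$ and $\Delta_{a_k}\le\frac14\epsilon_k$. This proves (2). ∎

### A.3 Proof of Lemma 6

Fix $t\le t_{k+1}$ and an arm $i$. Only epochs $j\le k$ with $t_j<t$ contribute to the sum for arm $i$ in $Q_t$. Let $m_j\le n_j$ be the number of reports from epoch $j$ received before round $t$.

A uniform epoch contributes at most $n_j$. In a regular epoch, write
$$\ell_{s,I_s}-\hat\ell_{s,i}=W_s+(\hat\ell_{s,a_j}-\hat\ell_{s,i}).$$
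Since $\mathbb E_sW_s=\langle x_s,\Delta\rangle-\Delta_{a_j}$, the terms $W_s$ total at most $V_k+\sum_{j\le k\text{ regular}}R_j$. Let $Y_j$ be the sum of the second terms over the received reports of epoch $j$. In a bad epoch, $Y_j\le2n_j$ and $R_j\le n_j$.

In a good epoch with $i\ne a_j$, Lemma 5(b) and (2) give
$$Y_j\le\frac{n_jh_{j,i}}{64}+m_j\Big(\epsilon_j-\frac{g_{j,i}}2\Big)\le\frac{n_j\Delta_i}{64}-\frac{m_j\Delta_i}4+2n_j\epsilon_j.$$
The final bound also holds for $i=a_j$, because then $Y_j=0$ and $\Delta_i\le\epsilon_j/2$.

If $\epsilon_j<\Delta_{\min}/128$, then $a_j=i^*$. In that case $Y_j=0$ for $i=i^*$, and $2n_j\epsilon_j\le n_j\Delta_i/64$ for $i\ne i^*$. Every good epoch therefore satisfies
$$Y_j\le\frac{n_j\Delta_i}{32}-\frac{m_j\Delta_i}4+2v_j.$$

A good epoch is regular, so $m_{j-1}\ge n_j/4$. If epoch $j-1$ is also good, its term $-m_{j-1}\Delta_i/4$ cancels $n_j\Delta_i/32$. Otherwise we charge $n_j\Delta_i/32\le n_{j-1}$ to epoch $j-1$. After these charges, a uniform epoch costs at most twice its length, and a bad epoch at most four times its length.

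Finally, a uniform epoch $j>k_0$ has $\sigma_{t_j}>n_j/4$. The lengths of such epochs are distinct powers of two below $4\sigma_t^*$, so they sum to at most $8\sigma_t^*$. Adding up the contributions proves the lemma. ∎

### A.4 Proof of Lemma 7

The martingale defining $V_k$ has at most $2n_k$ predictably selected increments, each of range at most $2$. The maximal Azuma–Hoeffding inequality gives $\mathbb P(V_k>b_k)\le e^{-AKk/4}$. By (3), the probability that some epoch in $[k/2,k]$ is bad is $\mathcal O(1/n_k)$. Outside these two events, (4) and $v_j\le b_j$ give
$$Z_k\le b_k+4b_k+4\sum_{j\le k}b_j+8\sqrt{n_k}\le22b_k.$$

By (5), every fallback round $t<t_{k+1}$ satisfies $\sqrt{Kt}\le B_t<Z_k$. Fewer than $2n_k$ explorer rounds precede $t_{k+1}$. Therefore
$$t_{k+1}\le2n_k+Z_k^2/K=\mathcal O(kn_k).$$

Consider $t\le t_{k+1}$ with $\sigma_t>\sigma_{\rm eff}$. Then $t\le T$ and $\sigma_t<t/\log^3t$. If $t>\sqrt{n_k}$, this gives $\sigma_t=\mathcal O(kn_k/k^3)$. Otherwise $\sigma_t<\sqrt{n_k}=\mathcal O(n_k/k^2)$. ∎

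### A.5 Proof of Lemma 8

Call epoch $k$ *clear* if (7) holds, $n_k\ge4\sigma_{\rm eff}$, and $k^2\ge4C$. Then $\sigma_{t_{k+1}}\le n_k/2$, so the epoch after a clear epoch is regular.

**Part (a).** The Cauchy–Schwarz inequality gives $H\bar\Delta\ge\frac{(K-1)^2}K\log T\ge\frac K4\log T$. Hence
$$\sqrt{K\sigma_{\rm eff}\log T}\le2\sqrt{H\sigma_{\rm eff}\bar\Delta}\le\Psi.$$
We claim that
$$\mathbb E\sum_{k\le k_T\text{ not clear}}(b_k+n_k\bar\Delta)=\mathcal O(\Psi).\tag{9}$$
Epochs with $n_k<4\sigma_{\rm eff}$ contribute $\mathcal O(\sqrt{K\sigma_{\rm eff}\log T}+\sigma_{\rm eff}\bar\Delta)$ by geometric summation. Epochs with $k^2<4C$ contribute $\mathcal O(1)$. By Lemma 7, failures of (7) contribute $\mathcal O(1)$ per epoch in expectation, and $k_T=\mathcal O(H)$. This proves (9).

Every uniform epoch other than $k_0$ follows an epoch that is not clear, and its summand is at most twice that of its predecessor. Epoch $k_0$ contributes at most $2n_{k_0}=\mathcal O(H)$. Part (a) follows.

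**Part (b).** Call a good epoch *tight* if the sum in (1) equals $n_k$ at $\epsilon=\epsilon_k$. A good epoch that is not tight has $\epsilon_k=\epsilon_{k-1}/4$, and hence $v_k\le v_{k-1}/2$. Summing and rearranging gives
$$\sum_kv_k\le2\sum_{k\text{ tight}}v_k+2\sum_{k\text{ uniform}}b_k+2\sum_{k\text{ bad}}n_k.$$
Part (a) and (3) bound the expectations of the last two sums.

For the first sum, let $\delta$ range over $2^q\Delta_{\min}/128$ for $q=0,1,\dots$. A tight epoch with $\epsilon_k\in[\delta,2\delta)$ satisfies
$$n_k=Ak\sum_ih_{k,i}^{-2}\le4Ak_T\sum_i(\Delta_i+\delta)^{-2}.$$
The lengths are distinct powers of two, so these epochs contribute at most $16Ak_T\sum_i\delta/(\Delta_i+\delta)^2$ in total. The sum of $\delta/(\Delta_i+\delta)^2$ over $\delta$ is at most $4/\Delta_i$ for $i\ne i^*$, and at most $256/\Delta_{\min}$ for $i=i^*$. Thus $\sum_{k\text{ tight}}v_k=\mathcal O(H)$.

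**Part (c).** By (4) and (9), we need only consider epochs that are both good and clear. The leader contributes at most $n_k\Delta_{a_k}\le v_k$, which is covered by part (b). Fix $i\ne i^*$, and consider those of these epochs in which $i$ is not the leader.

*Epochs in which $i$ is undersampled.* Each costs $4M_{k,i}\Delta_i$, where $M_{k,i}\le Ak_T/(2\Delta_i^2)$. Since $\mathcal N_k$ holds and the next epoch is regular, $N_{k+1,i}\ge N_{k,i}+M_{k,i}$. If $k'$ is the last such epoch, the targets of the earlier ones therefore sum to at most $N_{k',i}<M_{k',i}$. The total cost is at most $8M_{k',i}\Delta_i\le4Ak_T/\Delta_i$.

*Epochs in which $i$ is not undersampled.* If level $j\ge1$ is used in round $t$, then level $j-1$ is closed or $\sigma_t\ge16^{j-1-J}n_k$. Hence
$$\frac{x_{t,i}}{w_{k,i}}\le4^{-J}+4\sqrt{\frac{\sigma_t}{n_k}}+\sum_{j<J}4^{j+1-J}\,\mathbb 1(\text{level }j\text{ ever closes}).$$
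In a clear epoch, the middle term is at most $4\sqrt{\sigma_{\rm eff}/n_k}+4\sqrt C/k$. The last sum is nonnegative, so in bounding its expectation we may replace "good and clear" by "accurate". Lemma 5(a) then bounds that expectation by $4^{-J}\le1/k$. By (4), the total expected cost is at most
$$\sum_{k\le k_T:\ n_k\ge4\sigma_{\rm eff}}\frac{2Ak}{\Delta_i}\bigg(\frac{2+4\sqrt C}k+4\sqrt{\frac{\sigma_{\rm eff}}{n_k}}\bigg)=\mathcal O\Big(\frac{k_T}{\Delta_i}\Big).$$
Summing both cases over $i\ne i^*$ proves part (c).

**Part (d).** In a regular epoch with leader $a$ we have $x_{s,a}\ge\frac12$, and so $x_{s,a}\ge x_{s,i^*}$. Thus
$$\mathbb E_sW_s^2\le(1-x_{s,a})+x_{s,a}\Big(\frac1{x_{s,a}}-1\Big)^2=\frac{1-x_{s,a}}{x_{s,a}}\le2(1-x_{s,i^*})\le\frac{2\langle x_s,\Delta\rangle}{\Delta_{\min}}.$$
Let $R=\mathbb E\sum_{k\le k_T\text{ regular}}R_k$, which is $\mathcal O(\Psi)$ by part (c) and (3). Doob's $L^2$ inequality gives
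$$\mathbb E[V_{k_T}]\le2\sqrt{2R/\Delta_{\min}}\le R+2/\Delta_{\min}=\mathcal O(\Psi).\qquad∎$$

## B Proof of the Key Lemma

Write $n=n_k$, $a=a_k$, $h=h_{k,i}$, $w=w_{k,i}$, and $X_s=X_{s,i}$. Recall that $nh^2w=Ak/2$.

### B.1 A moment bound

By (2),
$$\mathbb E_sX_s=\Delta_a-\Delta_i+\tfrac12g_{k,i}-\epsilon_k\le-h/2.$$
Since $0\le\hat\ell_{s,a}\le2$ and $\hat\ell_{s,i}\ge0$, both $X_s$ and $X_s-\mathbb E_sX_s$ are at most $3$. The conditional variance of $X_s$ is at most $1/x_{s,a}+1/x_{s,i}\le2/x_{s,i}$. Using $e^y\le1+y+y^2$ for $y\le1$, we obtain
$$\mathbb E_se^{\theta X_s}\le\exp\Big(\frac{2\theta^2}{x_{s,i}}-\frac{\theta h}2\Big)\qquad\text{for }0\le\theta\le\tfrac13.\tag{10}$$

### B.2 Main proof

**Part (a).** Rounds at level $j$ have $x_{s,i}=4^{j-J}w$. For $\theta=4^{j-J}wh/4\le\frac14$, the right side of (10) equals $1$. So $\exp(\theta\sum X_s)$, with the sum taken over the level-$j$ reports, is a nonnegative supermartingale. By Ville's inequality and $4^J<4k$, the level closes with probability at most
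$$\exp\Big(-\theta\,\frac{2^{-j}nh}{256}\Big)=\exp\Big(-\frac{2^jAk}{2^{11}\,4^J}\Big)\le\exp(-2^{j+11}).$$

**Part (b).** Call a report from a level $j<J$ *late* if that level is already closed when the report is processed. Lateness is determined by the earlier reports.

First consider the reports from levels below $J$ that are not late. At any moment, the scores of those from level $j$ sum to at most $2^{-j}nh/256+3$. From $w\le\frac12$ we get $nh\ge\sqrt{Akn}\ge2^{12}k$, and so $3J\le nh/256$. These reports therefore contribute at most $3nh/256$ to any partial sum.

Let $\mathcal L$ consist of the remaining reports, namely the late ones and those from level $J$. To count the late reports of level $j$, let $t$ be the last round of the epoch in which arm $i$ uses that level. The level is open at the start of round $t$. Every late report thus comes from round $t$ or from a round outstanding at time $t$. Their number is at most
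$$\sigma_t+1\le16^{j-J}n.$$
Here we used the sampling rule and the fact that $16^{j-J}n$ is an integer: it is a power of two, and it is at least $2^k/(16k^2)\ge1$ because $k\ge k_0\ge25$. On every sample path, it follows that
$$\sum_{s\in\mathcal L}\frac2{x_{s,i}}\le\frac{2n}w+\sum_{j<J}\frac{2\cdot16^{j-J}n}{4^{j-J}w}\le\frac{3n}w.$$

Membership in $\mathcal L$ is predictable. By (10), the process
$$\exp\Big(\sum_{s\in\mathcal L}\big(\theta X_s-2\theta^2/x_{s,i}\big)\Big),$$
with the sum taken over the reports processed so far, is a nonnegative supermartingale. Take $\theta=hw/1536$. By Ville's inequality, the scores in $\mathcal L$ ever sum to more than $nh/256$ with probability at most
$$\exp\Big(-\frac{\theta nh}{256}+\frac{3\theta^2n}w\Big)=\exp\Big(-\frac{nh^2w}{12\cdot2^{16}}\Big)=\exp\Big(-\frac{32k}3\Big)\le e^{-10k}.$$
Outside this event, every partial sum of the scores is at most $3nh/256+nh/256=nh/64$. ∎
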